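# Stability of Random Response with Counting, by One Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvim, Fernandes, McIver, Morgan and Nunes proved that random response followed by a counting query is *stable*: more noise never helps a Bayesian analyst, whatever her prior and loss function. We give a short proof from the definitions. Each row of the pipeline's channel is a product of linear forms, and one substitution of variables both increases the noise and supplies the refinement witness. No Kronecker algebra, left inverses or symmetry lemma is needed. The same proof covers histograms, and it leads to an exact refinement criterion for counting after an arbitrary perturber.

## 1 Introduction

A privacy pipeline serves two parties: respondents who want their answers concealed, and an analyst who wants to learn from them. Its designer balances the two by adjusting the noise, expecting that less noise will give the analyst better results.

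Alvim et al. [1] call this behaviour *stability*, and show that it can fail when the noisy answers are aggregated before release. Their main theorem [1, Sec. 6.1] says that it always holds for random response followed by counting. The theorem covers any number of respondents, any number of possible answers, and any set of answers being counted.

Their proof finds a refinement witness on tuples of answers, and then shows in stages that it descends to the counts. We work with the counts from the start, writing each one as a monomial. The only fact about random response that then needs checking is that a certain substitution fixes a certain average.

Our contributions are:

- a **self-contained proof** of the full stability theorem (Sec. 4.1);
- its extension to **histograms**, which also contains the one-respondent theorem of [1] (Sec. 4.3);
- an **exact criterion** for counting after any perturber, with an application to the geometric mechanism (Sec. 5).

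Substitution in generating functions is a classical technique. We compare proofs in Sec. 6 and give attributions in Sec. 7.

## 2 Technical background

A *channel* $M$ is a finite row-stochastic matrix, where $M_{x,y}$ is the probability of output $y$ on input $x$. Running $M$ and then $W$ gives the channel $M\cdot W$.

**Definition 1 (Posterior uncertainty and refinement [2]).** For a prior $\pi$ on inputs and a non-negative loss $\ell(x,w)$ for taking action $w$ on input $x$, put
$$U_\ell(\pi,M)=\sum_y\min_w\sum_x\pi_x\,M_{x,y}\,\ell(x,w).$$
We write $M\sqsubseteq M'$ when $U_\ell(\pi,M)\le U_\ell(\pi,M')$ for all $\pi$ and $\ell$.

The main proof uses one general fact, the data-processing inequality:
$$M\sqsubseteq M\cdot W\qquad\text{for every channel }W.\tag{1}$$
Indeed, with $A(y,w)=\sum_x\pi_xM_{x,y}\,\ell(x,w)$,
$$U_\ell(\pi,M\cdot W)=\sum_d\min_w\sum_yW_{y,d}\,A(y,w)\ \ge\ \sum_{d,y}W_{y,d}\min_wA(y,w)=U_\ell(\pi,M).$$
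Such a $W$ is called a *witness* for the refinement.

## 3 Counting pipelines and their stability

Fix $N\ge1$ respondents and a set $\mathcal K$ of $K\ge2$ answers. (For $K=1$ there is only one perturber, and nothing to prove.)

**Definition 2 (Random response).** For $0\le p\le1$, the channel $R_p$ keeps its input with probability $p$, and otherwise replaces it by a uniform element of $\mathcal K$.

Its differential-privacy parameter, given by $e^\varepsilon=1+Kp/(1-p)$, increases with $p$. For any perturber $C$ on $\mathcal K$, we write $C^{\otimes N}$ for the channel that applies $C$ independently to the entries of $x\in\mathcal K^N$, producing reports $y\in\mathcal K^N$.

**Definition 3 (Counting query).** A labelling $b:\mathcal K\to\{0,1\}$ defines the deterministic channel $T$ that sends $y$ to $b(y_1)+\dots+b(y_N)\in\{0,\dots,N\}$.

**Definition 4 (Stability [1]).** A set of perturbers and a set of post-processors form a *stable* pair if $C\sqsubseteq C'$ implies $C\cdot P\sqsubseteq C'\cdot P$ for all $C,C'$ in the first set and all $P$ in the second.

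## 4 Stability of random response

### 4.1 Any number of respondents, followed by counting

**Theorem 5 (Stability of counting [1, Sec. 6.1]).** *For every counting query $T$ and all $p,p'\in[0,1]$,*
$$R_p^{\otimes N}\sqsubseteq R_{p'}^{\otimes N}\quad\Longrightarrow\quad p'\le p\quad\Longrightarrow\quad R_p^{\otimes N}\cdot T\ \sqsubseteq\ R_{p'}^{\otimes N}\cdot T.$$
*In particular, $N$-way random response and counting form a stable pair.*

**Proof.** For the first implication, take the uniform prior and charge loss 1 for guessing $x_1$ wrongly. Given the reports $y$, an optimal guess is $y_1$, which is wrong with probability $(1-p)(1-1/K)$. Hence refinement forces $p'\le p$.

For the second, write $p'=tp$ with $0\le t\le1$, and put $M_p=R_p^{\otimes N}\cdot T$. Represent the count $c$ by the monomial $m_c=z_0^{N-c}z_1^c$, so that the pipeline releases $\prod_i z_{b(y_i)}$. Let
$$u=\frac1K\sum_{k\in\mathcal K}z_{b(k)}.$$
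On input $x$ the factors $z_{b(y_i)}$ are independent, with expectations $p\,z_{b(x_i)}+(1-p)u$. Therefore
$$\sum_c(M_p)_{x,c}\,m_c=\prod_{i=1}^N\bigl(u+p\,(z_{b(x_i)}-u)\bigr).\tag{2}$$

Now make the simultaneous substitution
$$z_j\ \longmapsto\ t\,z_j+(1-t)\,u\qquad(j=0,1).\tag{3}$$

*On the right of (2):* since $u$ is an average of the variables, it goes to $tu+(1-t)u=u$. So each $z_j-u$ is multiplied by $t$, and $p$ becomes $p'$.

*On the left of (2):* each $m_c$ becomes a homogeneous polynomial $\sum_dW_{c,d}\,m_d$, which does not depend on $x$. Its coefficients are non-negative, and setting $z_0=z_1=1$ shows that they sum to 1. So $W$ is a channel.

Comparing coefficients with (2) for $p'$ gives $M_p\cdot W=M_{p'}$, and (1) finishes the proof. ∎

### 4.2 An example

Take $N=2$ and $\mathcal K=\{0,1\}$, count the ones, and let $p=t=\frac12$. The substitution is $z_0\mapsto(3z_0+z_1)/4$ and $z_1\mapsto(z_0+3z_1)/4$. Expanding the images of $z_0^2$, $z_0z_1$ and $z_1^2$ gives
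$$W=\frac1{16}\begin{pmatrix}9&6&1\\3&10&3\\1&6&9\end{pmatrix}.$$
The row of $M_{1/2}$ for $x=(0,0)$ is $(9,6,1)/16$. Multiplying it by $W$ gives $(25,30,9)/64$, which is the corresponding row of $M_{1/4}$.

In general, $W$ is easy to run. On seeing $c$, lay out $c$ ones and $N-c$ zeros. Independently, with probability $1-t$, replace each by the label of a uniformly random answer. Then count again.

### 4.3 Histograms, and a single respondent

The number of labels played no part in the proof.

**Corollary 6 (Stability of histograms).** *Let $b:\mathcal K\to J$ be any map to a finite set. Theorem 5 remains true when $T$ releases, for every $j\in J$, the number $c_j$ of reports with label $j$.*

**Proof.** Use one variable $z_j$ for each label, and represent the histogram $c$ by $m_c=\prod_jz_j^{c_j}$. These are exactly the monomials of degree $N$. The proof of Theorem 5 then applies, with $j$ ranging over $J$ in (3) and with all variables set to 1 to check the row sums. ∎

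For $N=1$ the histogram is just the value $b(y_1)$. We therefore also recover the stability of one-respondent random response under every deterministic post-processor [1, Sec. 4.1].

## 5 Stability and instability for other perturbers

This section is not needed for Theorem 5. It shows that every refinement between counting pipelines comes from a substitution. Here, and only here, we use the converse of (1), known as Blackwell's theorem or the Coriaceous theorem [3, 4]: *if $M\sqsubseteq M'$, then $M'=M\cdot W$ for some channel $W$.*

### 5.1 An exact criterion for counting

Fix a counting query $T$ and perturbers $C,C'$ on $\mathcal K$. Let $a_k$ be the probability that $C$, on input $k$, gives a report with label 1. Define $a'_k$ likewise for $C'$.

**Theorem 7 (Refinement of counts).** *We have $C^{\otimes N}\cdot T\sqsubseteq C'^{\otimes N}\cdot T$ if and only if some affine map $\varphi:[0,1]\to[0,1]$ satisfies $\varphi(a_k)=a'_k$ for all $k$. In particular, whether refinement holds does not depend on $N$.*

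**Proof.** *If.* Put $L(s)=(1-s)z_0+sz_1$. As in (2), row $x$ of the first pipeline has polynomial $\prod_iL(a_{x_i})$. The substitution $z_j\mapsto L(\varphi(j))$ sends $L(s)$ to $L(\varphi(s))$, and so sends this row to row $x$ of the second pipeline. Its matrix on the monomials $m_c$ is stochastic, as before.

*Only if.* Let $W$ be a witness, and put $g(c)=\frac1N\sum_d d\,W_{c,d}\in[0,1]$. For $s\in[0,1]^N$ let
$$F(s)=\mathbb E\,g(\xi_1+\dots+\xi_N),$$
where the $\xi_i$ are independent bits with means $s_i$. Then $F$ takes values in $[0,1]$ and is affine in each argument. Computing the mean output of the second pipeline through $W$ gives
$$F(a_{x_1},\dots,a_{x_N})=\frac1N\sum_ia'_{x_i}\qquad\text{for all }x\in\mathcal K^N.\tag{4}$$

If all the $a_k$ are equal, then by (4) so are all the $a'_k$, and a constant $\varphi$ works. Otherwise choose $h,l$ with $a_h\ne a_l$, and let $\varphi$ be the real affine function with $\varphi(a_h)=a'_h$ and $\varphi(a_l)=a'_l$. By (4), the functions $F(s)$ and $\frac1N\sum_i\varphi(s_i)$ agree on $\{a_h,a_l\}^N$. Both are affine in each argument, so they agree on $[0,1]^N$. Thus $\varphi(r)=F(r,\dots,r)\in[0,1]$ for $r\in[0,1]$, and (4) at $x=(k,\dots,k)$ gives $\varphi(a_k)=a'_k$. ∎

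### 5.2 Instability for geometric perturbers

For $0<\alpha<1$, the truncated geometric mechanism $G_\alpha$ on $\{0,\dots,K-1\}$ adds the integer $n$ with probability $\frac{1-\alpha}{1+\alpha}\alpha^{|n|}$, and clamps the result to that range. These perturbers satisfy $G_\alpha\sqsubseteq G_{\alpha'}$ whenever $\alpha\le\alpha'$ [5]. Alvim et al. give numerical instances in which counting zeros destroys that order [1, Sec. 7 and App. D]. With at least three answers, it always does.

**Corollary 8 (Counting zeros).** *Let $K\ge3$, $N\ge1$ and $\alpha\ne\alpha'$, and let $T$ count zeros. Then neither of $G_\alpha^{\otimes N}\cdot T$ and $G_{\alpha'}^{\otimes N}\cdot T$ refines the other.*

**Proof.** Summing the geometric tail gives $a_k=\alpha^k/(1+\alpha)$, and hence $(a_1-a_2)/(a_0-a_1)=\alpha$. A map $\varphi$ as in Theorem 7 would be non-constant, because $a'_0\ne a'_1$. It would therefore preserve this ratio, forcing $\alpha=\alpha'$. The other direction is symmetric. ∎

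## 6 Discussion

The proof in [1] factors the query as $T=B^{\otimes N}\cdot Y$, where $B$ is the matrix of $b$ and $Y$ adds up bits. In its most economical form, that route needs four facts:

1. Random responses compose: $R_p\cdot R_t=R_{tp}$.
2. Kronecker powers respect matrix products.
3. The witness passes through the labelling: $R_t\cdot B=B\cdot V$ for some channel $V$.
4. The result passes through the addition: $V^{\otimes N}\cdot Y=Y\cdot W$ for some channel $W$.

In [1] the last two are separate lemmas, expressed with left inverses. A nine-step calculation combines them, and a general stability criterion is then applied. One could shorten that route by quoting the fourth fact from the literature in Sec. 7, but this only moves its proof elsewhere.

The proof in Sec. 4.1 invokes none of the four. It reaches the same witness $W$, but defines it on counts from the outset. There is thus no need to show that different tuples with equal counts behave alike. What remains is independence, in (2), and the identity $tu+(1-t)u=u$.

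The representation also shows where the argument stops. A sum query corresponds to putting $z_k=z^k$, which for $K\ge3$ imposes the relation $z_0z_2=z_1^2$. Under this identification, the image of $z_0z_2-z_1^2$ by (3) is $t(1-t)\,u\,(1-z)^2$, which is non-zero for $0<t<1$. So the substitution is not well defined on sums, in agreement with the counterexample of [1, Sec. 6.2].

## 7 Related work

Random response is due to Warner [6]. Refinement is Blackwell's comparison of experiments [3], developed for information flow in [2, 4]. Refinement between privacy mechanisms was studied by Chatzikokolakis et al. [5], and more recently by Gonze et al. [7] for local protocols.

The notion of stability and Theorem 5 are due to Alvim et al. [1], and theirs is the only published proof of the theorem that we know. Their App. A already uses a one-variable generating function, to check the permutation invariance behind the fourth fact above. Their App. F treats a special case by direct expansion. Neither obtains the witness by substitution.

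The fourth fact has several relatives. It is an instance of lumpability [8], and it underlies the composition Markov chains of Zhou and Lange [9], surveyed by Diaconis and Griffiths [10]. Our $W$ is the transition matrix of such a chain. Jacobs [11] treats the lifting of channels to multisets categorically. In the shuffle model, Balle et al. [12] use the view of random response as a histogram of true and uniform answers, and Jurado et al. [13] show that random response commutes with shuffling.

Describing independent changes of type by substitution in a generating function is standard in the theory of multitype branching processes [14]. Formula (3) is the case of exactly one offspring per individual. We claim no novelty for that device or for the matrix $W$. Our contribution is to apply the device to the whole pipeline at once.

## 8 Conclusions

Once counts are written as monomials, adding noise to random response is a linear change of variables with non-negative coefficients. This proves the stability theorem of Alvim et al. in full, and extends it to histograms. For counting queries the method is also complete: two pipelines are in refinement exactly when such a change of variables carries one to the other.
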